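\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\et}{\epsilon_{\mathrm{tot}}}
\newcommand{\eh}{\epsilon_{\mathrm{hid}}}
\newcommand{\emax}{\epsilon_{\max}}
\newcommand{\emin}{\epsilon_{\min}}
\allowdisplaybreaks

\title{Meta-Learning Linear Quadratic Regulators from Trajectories:\\
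The Minimax Price of Task Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how task heterogeneity limits the learning of linear quadratic regulators (LQR) from trajectory data. For $M$ unknown systems near a nondegenerate nominal model, each controlled for $T$ steps, we characterize the minimax regret per task up to constant factors. The characterization has no logarithmic gap and is uniform in $M$, $T$ and the levels of system and cost heterogeneity. Of the heterogeneity levels in $A$ and in $B$, only the \emph{smaller} forces a bias, while the larger costs a logarithm. Cost heterogeneity \emph{lowers} the regret, from $\sqrt{T/M}$ to logarithmic order, and we find how much system heterogeneity cancels this gain. Under system heterogeneity, one algorithm attains the optimal rate without knowing how similar the tasks are. In contrast, we prove that the gain from cost heterogeneity requires such knowledge.
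\end{abstract}

\section{Introduction}

Meta-learning uses a collection of related tasks to reduce the experience needed on each of them \citep{finn}. In control, the standard example is a production line. Its units have similar dynamics and serve different objectives, and one would like to tune all of them with far less data than separate designs would need.

\citet{toso} formalized this example for the LQR problem. They measure heterogeneity by four numbers $\epsilon_1,\dots,\epsilon_4$, which bound the differences between the matrices $A$, $B$, $Q$ and $R$ of any two tasks. They distinguish system heterogeneity, cost heterogeneity and their combination. Given exact models or an exact cost oracle, their MAML-LQR algorithm finds a controller that is optimal for every task up to a bias of order $(\epsilon_1+\epsilon_2+\epsilon_3+\epsilon_4)^2$. Related guarantees for a shared controller appear in \citet{wang}, \citet{fujinami} and \citet{stamouli}. These results leave open which part of the bias is unavoidable when tasks may be personalized, but every observation must be paid for by running a system.

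Regret is the natural measure for this question. For one task the optimal regret has order $\sqrt T$ \citep{simchowitz,ziemann}, because a fixed gain reveals only the closed-loop matrix \citep{polderman}. It can be logarithmic if $A$ or $B$ is known \citep{cassel,jedra}, or if the model has suitable known structure \citep{leerantzer}. For many tasks, \citet{leetoso} obtain regret $\widetilde O(\sqrt{T/M})$ per task when the dynamics share a low-dimensional representation that makes exploration easy and a good initial estimate of it is available. \citet{fallah} prove upper bounds for clustered heterogeneous systems. We know of no earlier matching bounds that account for the heterogeneity levels.

The closest result on lower bounds is that of \citet{liu}, who determines whether a fixed parametric family has logarithmic or square-root local minimax regret. Tasks with identical dynamics can be stacked into such a family, so we do not claim that qualitative dichotomy. The idea that diversity can replace exploration is also known, in contextual bandits \citep{bastani} and in federated reinforcement learning \citep{woo}. Our subject is the optimal rate when the number of tasks, the horizon and the heterogeneity all vary together.

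\medskip
\noindent\textbf{Contributions:} Let $\emin=\min\{\epsilon_1,\epsilon_2\}$ and $\emax=\max\{\epsilon_1,\epsilon_2\}$. Let $\gamma$ be the spread that the different costs induce among the optimal gains.
\begin{itemize}
\item We prove that the minimax regret per task is, up to constant factors,
\begin{equation}\label{eq:law}
\Psi:=1+\log(1+\emax^2T)+\min\{\emin^2T,\sqrt T\}
+\min\left\{\sqrt{\frac TM},\ \frac{\log(2+M\gamma^4T)}{M\gamma^2}+\frac{\emax^2T}{\gamma^2}\right\}
\end{equation}
(Theorem~\ref{thm:main}). For $\gamma=0$ the last term is read as $\sqrt{T/M}$. This covers all three heterogeneity settings of \citet{toso}.
\item We give an algorithm that attains \eqref{eq:law} with $\gamma=0$ and is told neither $\epsilon_1$, $\epsilon_2$ nor $T$ (Theorem~\ref{thm:audit}). It also exploits unknown linear structure in the task distribution. Adapting to unknown similarity is understood in offline estimation \citep{duan}. The additional difficulty here is that collaboration saves regret by probing less, which also hides the differences between tasks.
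\item We show that a policy that improves on $\sqrt{T/M}$ by a factor $\omega$ on identical systems loses a factor of order $\omega$ on other nearby systems (Theorem~\ref{thm:trade}).
\end{itemize}

\section{Online Meta-Learning for the LQR problem}

Consider $M\ge2$ systems that run in parallel,
\begin{equation}\label{eq:sys}
x_{i,t+1}=A_ix_{i,t}+B_iu_{i,t}+w_{i,t},\qquad i\in[M],\quad t=0,1,2,\ldots,
\end{equation}
with $x_{i,t}\in\mathbb R^{n_x}$ and $u_{i,t}\in\mathbb R^{n_u}$. All $x_{i,0}$ and $w_{i,t}$ are independent $\mathcal N(0,I)$ vectors. Task $i$ has unknown dynamics $\theta_i=[A_i\ B_i]$ and known positive definite weights $W_i=(Q_i,R_i)$. For stabilizable $\theta=[A\ B]$ and $W=(Q,R)$, let $P(\theta,W)$ be the stabilizing solution of the Riccati equation, and let
\[
H(\theta,W)=R+B^\top PB,\qquad K(\theta,W)=H^{-1}B^\top PA .
\]
We write $P_i,H_i,K_i^\star$ for their values on task $i$. A \emph{policy} chooses all inputs at time $t$ from all states observed up to time $t$ and a random seed.

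\begin{definition} (Regret per task) The regret of a policy is
\begin{align}
\Reg_T&:=\frac1M\sum_{i=1}^M\left(\E\Big[\sum_{t<T}\big(x_{i,t}^\top Q_ix_{i,t}+u_{i,t}^\top R_iu_{i,t}\big)+x_{i,T}^\top P_ix_{i,T}\Big]-(T+1)\operatorname{tr}P_i\right)\notag\\
&=\frac1M\sum_{i=1}^M\sum_{t<T}\E\big\|H_i^{1/2}(u_{i,t}+K_i^\star x_{i,t})\big\|^2.\label{eq:reg}
\end{align}
\end{definition}
The subtracted term is the optimal cost for known dynamics. The second line is the usual completion of squares.

\begin{assumption}\label{ass} A nominal task $(\theta_\circ,W_\circ)$ is known, where $(A_\circ,B_\circ)$ is stabilizable, $A_\circ$ is invertible, $B_\circ$ has full column rank and $Q_\circ,R_\circ\succ0$. Every $\theta_i$ lies in $\Bc$ and every $W_i$ lies in $\Wc$, the closed Frobenius balls of radius $r$ around $\theta_\circ$ and $W_\circ$.
\end{assumption}

Let $P_\circ,H_\circ,K_\circ$ be the nominal values and $L_\circ=A_\circ-B_\circ K_\circ$. We fix a number $\kappa\ge\|K_\circ^\dagger\|$, where $\dagger$ denotes the pseudoinverse. Throughout, $r>0$ is any constant that is small enough in terms of the nominal task and $\kappa$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on the nominal task (including its dimensions), $\kappa$ and $r$.

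\begin{remark}
Assumption~\ref{ass} takes the place of an initial stabilizing controller. The radius does not shrink with $M$ or $T$, so the nominal controller has regret of order $T$ in the worst case. The rank conditions hold for almost every system with $n_x\ge n_u$.
\end{remark}

\begin{lemma}\label{lem:reg} (Local regularity) The matrix $L_\circ$ is invertible and $K_\circ$ has full row rank. The maps $P$ and $K$ are real analytic on their domain. There is $\rho_0<1$ such that, in the norm $\|x\|_\circ=(x^\top P_\circ x)^{1/2}$,
\[
\|(A-BK(\theta',W))x\|_\circ\le\rho_0\|x\|_\circ\qquad\text{for all }[A\ B],\theta'\in\Bc\text{ and }W\in\Wc .
\]
\end{lemma}

The lemmas of this section are proved in Appendices~\ref{app:aux} and~\ref{app:est}.

\subsection{Task Heterogeneity}

As in \citet{toso}, the dynamics have heterogeneity $(\epsilon_1,\epsilon_2)$ if
\begin{equation}\label{eq:het}
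\max_{i,j}\|A_i-A_j\|\le\epsilon_1,\qquad \max_{i,j}\|B_i-B_j\|\le\epsilon_2 .
\end{equation}
Our upper bounds need less. For tuples $X=(X_1,\dots,X_M)$ of matrices, let $\langle X,Y\rangle_M=\frac1M\sum_i\operatorname{tr}(X_i^\top Y_i)$, with norm $\|\cdot\|_M$. Let $\bar X$ be the mean, also viewed as a constant tuple, and let $\sd(X)=\|X-\bar X\|_M$.

\begin{definition} (Total and hidden heterogeneity) Let $N_i=A_i-B_iK_\circ$. Define $\et=\sd(\theta)$ and
\[
\eh^2=\min_{B',\ \|\Phi\|\le\kappa}\ \frac1M\sum_{i=1}^M\|B_i-B'-\Phi(N_i)\|_F^2,
\]
where $B'$ ranges over $\mathbb R^{n_x\times n_u}$ and $\Phi$ over linear maps $\mathbb R^{n_x\times n_x}\to\mathbb R^{n_x\times n_u}$, with the norm induced by $\|\cdot\|_F$.
\end{definition}
Thus $\eh$ is the variation in $B_i$ that cannot be predicted linearly from the closed loop. The costs are known, so they matter through the gains that they induce.

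\begin{definition} (Gain diversity) With $K_i(\vartheta)=K(\vartheta,W_i)$, define $\dv(W)\ge0$ by
\[
\dv(W)^2=\min_{\vartheta\in\Bc}\lambda_{\min}\Big(\frac1M\sum_{i=1}^M\big(K_i(\vartheta)-\bar K(\vartheta)\big)\big(K_i(\vartheta)-\bar K(\vartheta)\big)^\top\Big).
\]
\end{definition}

\begin{lemma}\label{lem:het} (Comparison of heterogeneity measures) Under \eqref{eq:het}, $\eh\le\et\lesssim\emax$ and $\eh\lesssim\emin$. If $R_i=R_\circ$ and $Q_i=Q_\circ+q_iI$, then $\dv(W)\gtrsim\sd(q)$.
\end{lemma}

\subsection{Estimation from Trajectories}

Time is divided into epochs $[\tau,2\tau)$. Within an epoch, task $i$ keeps a gain $K_i=K(\widehat\theta_i,W_i)$, where $\widehat\theta_i=[\widehat A_i\ \widehat B_i]\in\Bc$. Its input is
\begin{equation}\label{eq:input}
u_{i,t}=-K_ix_{i,t}+\sigma_t(1+\|x_{i,t}\|)\,\xi_{i,t},\qquad 0\le\sigma_t\le\sigma_0 .
\end{equation}
The $\xi_{i,t}$ are independent and uniform on $\{\pm1\}^{n_u}$, and $\sigma_0\le1$ is the constant of Theorem~\ref{thm:stab}. Let $\F_t$ be the history before the $\xi_{i,t}$ are drawn. We use two kinds of measurement.

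\begin{itemize}
\item \textbf{Listening.} Set $\sigma_t=0$ for $\tau\le t<3\tau/2$. With sums over these times, let $G_i=\frac2\tau\sum_tx_{i,t}x_{i,t}^\top$. If $\|x_{i,\tau}\|^2\le\tau$ and $G_i\succeq I/4$, return $\widetilde L_i=(\frac2\tau\sum_tx_{i,t+1}x_{i,t}^\top)G_i^{-1}$. Otherwise return $\widetilde L_i=0$.
\item \textbf{A burst of energy $e>0$.} For $\ell=\lceil e/\sigma_0^2\rceil$ consecutive steps, set $\sigma_t=\sigma=\sqrt{e/\ell}$. Return
\[
\widetilde B_i=\frac1\ell\sum_t\frac{x_{i,t+1}\,\xi_{i,t}^\top}{\sigma(1+\|x_{i,t}\|)} .
\]
\end{itemize}

\begin{lemma}\label{lem:listen} (Closed-loop estimation) There is a constant $C_1$ such that, for even $\tau\ge4$, listening returns $\widetilde L_i=A_i-B_iK_i+b_i+\zeta_i$. Here $b_i$ is $\F_\tau$-measurable with $\E\|b_i\|_F^2\le C_1\tau^{-2}$. Given $\F_\tau$, the $\zeta_i$ are independent and centered, with $\E[\|\zeta_i\|_F^4\mid\F_\tau]\le C_1^2\tau^{-2}$.
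\end{lemma}

\begin{lemma}\label{lem:burst} (Input matrix estimation) Given the history at the start of a burst of energy $e$, the errors $\widetilde B_i-B_i$ are independent and centered. Their second moments are at most $C_2/e$ for a constant $C_2$.
\end{lemma}

\subsection{Meta-Learning Algorithms}

Algorithm~\ref{alg:audit} learns across tasks how $B_i$ depends on $N_i$, and then audits the prediction. Pooling allows a probing energy of about $\sqrt{\tau/M}$ per task, which is too little to estimate any one $B_i$ well. It is, however, enough to estimate the \emph{mean squared prediction error} to within order $\tau^{-1/2}$. This is exactly the error at which separate identification becomes worthwhile. A single test at this threshold would raise costly false alarms with constant probability. The algorithm therefore doubles the energy after each alarm and tests again. Estimating an error faster than the underlying parameter is an idea used by \citet{kong} and, for model selection in bandits, by \citet{foster}.

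\begin{algorithm}[ht]
\caption{\texttt{AUDIT-LQR} \textbf{(unknown heterogeneity)}}\label{alg:audit}
\begin{algorithmic}[1]
\State Set $\widehat\theta_i=\theta_\circ$ and apply $u_{i,t}=-K(\theta_\circ,W_i)x_{i,t}$ for $t<\tau_0$
\For{$\tau=\tau_0,2\tau_0,4\tau_0,\ldots$}
\State Use \eqref{eq:input} on $[\tau,2\tau)$ with $K_i=K(\widehat\theta_i,W_i)$, and $\sigma_t=0$ outside bursts
\State Listen, and set $\widetilde N_i=\widetilde L_i+\widehat B_i(K_i-K_\circ)$
\State If $\sd(\widetilde N)^2>8C_1/\tau$, set $\widehat N=\widetilde N$; otherwise set every $\widehat N_i$ to the mean of $\widetilde N$
\State Let $e_j=2^j(\sqrt{\tau/M}+1/\tau)$ and $J=\min\{j\ge0:e_j\ge\sqrt\tau\}$
\State Run a burst of energy $e_0$, with output $\widetilde B$
\State Let $\check B_i$ be the least-squares fitted values of $\widetilde B_i$ as an affine function of $\widehat N_i$, $i\in[M]$
\For{stage $j=0,\ldots,J-1$}
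\State Run two bursts of energy $e_j$, with outputs $\widetilde B'$ and $\widetilde B''$
\State If $\widehat S_j:=\langle\widetilde B'-\check B,\widetilde B''-\check B\rangle_M\le\tau^{-1/2}$, \emph{accept}: set $B^+=\check B$ and leave this loop
\EndFor
\State If no stage accepted, run a burst of energy $e_J$ (stage $J$) and let $B^+$ be its output
\State Set $\widehat\theta_i$ to the projection of $[\widehat N_i+B_i^+K_\circ\ \ B_i^+]$ onto $\Bc$
\EndFor
\end{algorithmic}
\end{algorithm}

The bursts run consecutively from time $3\tau/2$. Since $e_J\le2\sqrt\tau$ and $J\le1+\frac32\log_2\tau$, they take at most $2J+2+8\sqrt\tau/\sigma_0^2$ steps. We choose an even constant $\tau_0\ge4$ such that this is at most $\tau/2$ for all $\tau\ge\tau_0$.

Algorithm~\ref{alg:greedy} eventually stops probing. It then identifies $B$ by comparing the closed loops of tasks with different gains.

\begin{algorithm}[ht]
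\caption{\texttt{GREEDY-LQR} \textbf{(gain diversity at least $\gamma$)}}\label{alg:greedy}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:audit} up to the first epoch with $\tau\ge t_1:=\gamma^{-2}+(M\gamma^4)^{-1}$
\State Let $\vartheta$ be the mean of the current estimates $\widehat\theta_i$
\For{each remaining epoch $[\tau,2\tau)$}
\State Set $\widehat\theta_i=\vartheta$ and $K_i=K(\vartheta,W_i)$ for all $i$, apply $u_{i,t}=-K_ix_{i,t}$, and listen
\State Set $\vartheta$ to the projection onto $\Bc$ of the minimizer $[A\ B]$ of $\sum_i\|\widetilde L_i-A+BK_i\|_F^2$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

We first show that both algorithms keep every task stable, and then characterize the regret.

\subsection{Stability Analysis}

\begin{theorem}\label{thm:stab} (Stability) There are constants $\sigma_0\in(0,1]$, $\rho\in(0,1)$ and $C$ such that every input of the form \eqref{eq:input} gives
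\[
\|x_{i,t+1}\|_\circ\le\rho\|x_{i,t}\|_\circ+C(1+\|w_{i,t}\|).
\]
Hence, under Algorithms~\ref{alg:audit} and~\ref{alg:greedy}, each moment of $\|x_{i,t}\|$ is bounded uniformly in $i$, $t$ and $M$, and
\begin{equation}\label{eq:mom}
\E[\|x_{i,t}\|^2\mid\F_s]\le C(1+\rho^{t-s}\|x_{i,s}\|^2)\qquad\text{for }s\le t .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:aux}.

\subsection{Regret Analysis}

Define the minimax regret
\[
\mathfrak R(M,T,\epsilon_1,\epsilon_2,\gamma)=\sup_{W\in\Wc^M:\ \dv(W)\ge\gamma}\ \ \inf_{\text{policies}}\ \ \sup_{\theta\in\Bc^M\text{ satisfying }\eqref{eq:het}}\Reg_T .
\]
The policies in this definition may depend on $W$ and on all five arguments.

\begin{theorem}\label{thm:main} (Minimax regret) There is a constant $\gamma_0\in(0,1]$ such that, for all $M\ge2$, $T\ge1$, $\epsilon_1,\epsilon_2\in[0,1]$ and $\gamma\in[0,\gamma_0]$,
\[
\mathfrak R(M,T,\epsilon_1,\epsilon_2,\gamma)\asymp\Psi,
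\]
with $\Psi$ defined in \eqref{eq:law}. For $\gamma=0$, the lower bound already holds when all weights equal $W_\circ$.
\end{theorem}

\begin{theorem}\label{thm:audit} (Unknown heterogeneity) For all $\theta\in\Bc^M$, $W\in\Wc^M$ and $T\ge1$, Algorithm~\ref{alg:audit} satisfies
\[
\Reg_T\lesssim1+\sqrt{T/M}+\log(1+\et^2T)+\min\{\eh^2T,\sqrt T\}.
\]
\end{theorem}

\begin{theorem}\label{thm:greedy} (Exploration from cost heterogeneity) Let $\gamma\in(0,1]$ and $\dv(W)\ge\gamma$. For all $\theta\in\Bc^M$ and $T\ge1$, Algorithm~\ref{alg:greedy} satisfies
\[
\Reg_T\lesssim1+\frac{\log(2+M\gamma^4T)}{M\gamma^2}+\frac{\et^2T}{\gamma^2}.
\]
\end{theorem}

\begin{theorem}\label{thm:trade} (Price of not probing) There is a constant $\omega_0$ with the following property. Let $W\in\Wc^M$ and $\omega_0\le\omega\le\sqrt{MT}$. Suppose that a policy has $\Reg_T\le\omega^{-1}\sqrt{T/M}$ when all $\theta_i$ equal $\theta_\circ$. Then it has $\Reg_T\gtrsim\omega\sqrt{T/M}$ on some $\theta\in\Bc^M$ in which all $B_i$ are equal.
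\end{theorem}

Theorems~\ref{thm:audit} and~\ref{thm:greedy} are proved in Appendices~\ref{app:audit} and~\ref{app:greedy}. With Lemma~\ref{lem:het} they give the upper bound of Theorem~\ref{thm:main}: use the algorithm that corresponds to the smaller entry in the last minimum of \eqref{eq:law}. The lower bound, in Appendix~\ref{app:lower}, applies one Bayesian inequality to five task distributions. Theorem~\ref{thm:trade} is proved in Appendix~\ref{app:trade}.

Each term of \eqref{eq:law} pays for learning something different. The constant is the cost of acting before any data arrive. The logarithm is the cost of learning each task's own closed loop. The third term is the cost of the differences that the closed loop does not reveal. It amounts to an excess cost of order $\emin^2$ per step until $T$ reaches $\emin^{-4}$, and this is the unavoidable heterogeneity bias. The last term is the cost of learning what the tasks share.

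On the tasks produced by Theorem~\ref{thm:trade}, Algorithm~\ref{alg:audit} has regret $O(\sqrt{T/M}+\log(1+T))$. So when $T\ge M\log^2(1+T)$, no policy that stays within a constant of this bound can improve on $\sqrt{T/M}$ at $\theta_\circ$ by more than a constant. The logarithmic rate is available only to a learner who knows in advance that the dynamics agree.

\section{Examples}

\noindent\textbf{System heterogeneity.} With equal weights, the optimal regret has order
\[
1+\sqrt{T/M}+\log(1+\emax^2T)+\min\{\emin^2T,\sqrt T\},
\]
and Algorithm~\ref{alg:audit} attains it for all $(\epsilon_1,\epsilon_2)$ at once. If the tasks share either $A$ or $B$, there is no bias, although the shared matrix is unknown and the algorithm is not told which one it is. The lower bounds for the last two terms use independent tasks from a distribution known to the learner. They therefore also apply to an unseen task after unlimited meta-training.

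\medskip
\noindent\textbf{Cost heterogeneity.} Let the dynamics be identical and $Q_i=Q_\circ+q_iI$, with $\sd(q)\asymp\epsilon_3$. Lemma~\ref{lem:het} and Theorem~\ref{thm:greedy} give regret $O\big(1+\log(2+M\epsilon_3^4T)/(M\epsilon_3^2)\big)$. Two tasks suffice for logarithmic regret, and $\epsilon_3^2$ now appears in the denominator.

\medskip
\noindent\textbf{System and cost heterogeneity.} The last term of \eqref{eq:law} is $o(\sqrt{T/M})$ exactly when $\gamma\gg(MT)^{-1/4}$ and $\emax\ll\gamma(MT)^{-1/4}$. Beyond the second threshold, differences in dynamics can imitate the effect of differences in gains.

\medskip
\noindent\textbf{Masked perturbations.} The experiments of \citet{toso} generate $A_i=A+a_iZ_a$ and $B_i=B+b_iZ_b$ from fixed masks and random scalars. If $Z_a$ and $Z_bK_\circ$ are linearly independent, some linear $\Phi$ maps $Z_a$ to $0$ and $-Z_bK_\circ$ to $Z_b$. For $\kappa\ge\|\Phi\|$ we then have $\eh=0$. Under Assumption~\ref{ass}, Algorithm~\ref{alg:audit} has regret $O(\sqrt{T/M}+\log(1+T))$ on such tasks, without knowing $A$, $B$ or the masks.

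\section{Conclusions and Future Work}

We characterized the minimax regret of learning heterogeneous LQR tasks from trajectories, and showed which of the gains from collaboration are available without knowing the heterogeneity. The results are local, concern the average regret over tasks, and do not track the dimensions. For $\gamma>0$, the lower bound is for the least favorable weights of that diversity. Natural next steps are the optimal dependence on $n_x$ and $n_u$, tasks that arrive one after another, and policy gradient methods that attain the same rates.

\begin{thebibliography}{99}\small
\bibitem[Bastani et~al.(2021)]{bastani} H.~Bastani, M.~Bayati, and K.~Khosravi. Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 2021.
\bibitem[Cassel et~al.(2020)]{cassel} A.~Cassel, A.~Cohen, and T.~Koren. Logarithmic regret for learning linear quadratic regulators efficiently. In \emph{ICML}, 2020.
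\bibitem[Duan and Wang(2023)]{duan} Y.~Duan and K.~Wang. Adaptive and robust multi-task learning. \emph{Annals of Statistics}, 2023.
\bibitem[Fallah et~al.(2025)]{fallah} K.~Fallah, L.~F. Toso, and J.~Anderson. Adversarially robust multitask adaptive control. arXiv preprint, 2025.
\bibitem[Finn et~al.(2017)]{finn} C.~Finn, P.~Abbeel, and S.~Levine. Model-agnostic meta-learning for fast adaptation of deep networks. In \emph{ICML}, 2017.
\bibitem[Foster et~al.(2019)]{foster} D.~J. Foster, A.~Krishnamurthy, and H.~Luo. Model selection for contextual bandits. In \emph{NeurIPS}, 2019.
\bibitem[Fujinami et~al.(2025)]{fujinami} T.~Fujinami, B.~D. Lee, N.~Matni, and G.~J. Pappas. Policy gradient for LQR with domain randomization. arXiv:2503.24371, 2025.
\bibitem[Gill and Levit(1995)]{gill} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
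\bibitem[Janson(1997)]{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Jedra and Proutiere(2022)]{jedra} Y.~Jedra and A.~Proutiere. Minimal expected regret in linear quadratic control. In \emph{AISTATS}, 2022.
\bibitem[Kong and Valiant(2018)]{kong} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018.
\bibitem[Lee et~al.(2024)]{leerantzer} B.~D. Lee, A.~Rantzer, and N.~Matni. Nonasymptotic regret analysis of adaptive linear quadratic control with model misspecification. In \emph{L4DC}, 2024.
\bibitem[Lee et~al.(2025)]{leetoso} B.~D. Lee, L.~F. Toso, T.~T. Zhang, J.~Anderson, and N.~Matni. Regret analysis of multi-task representation learning for linear-quadratic adaptive control. In \emph{AAAI}, 2025.
\bibitem[Liu(2026)]{liu} Z.~Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.
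\bibitem[Polderman(1986)]{polderman} J.~W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. \emph{Systems \& Control Letters}, 1986.
\bibitem[Simchowitz and Foster(2020)]{simchowitz} M.~Simchowitz and D.~J. Foster. Naive exploration is optimal for online LQR. In \emph{ICML}, 2020.
\bibitem[Stamouli et~al.(2025)]{stamouli} C.~Stamouli, L.~F. Toso, A.~Tsiamis, G.~J. Pappas, and J.~Anderson. Policy gradient bounds in multitask LQR. arXiv:2509.19266, 2025.
\bibitem[Toso et~al.(2024)]{toso} L.~F. Toso, D.~Zhan, J.~Anderson, and H.~Wang. Meta-learning linear quadratic regulators: a policy gradient MAML approach for model-free LQR. In \emph{L4DC}, 2024. arXiv:2401.14534.
\bibitem[Wang et~al.(2023)]{wang} H.~Wang, L.~F. Toso, A.~Mitra, and J.~Anderson. Model-free learning with heterogeneous dynamical systems: a federated LQR approach. arXiv:2308.11743, 2023.
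\bibitem[Woo et~al.(2026)]{woo} J.~Woo, G.~Joshi, and Y.~Chi. Exploration via exploitation: the blessing of reward diversity in personalized federated RL. arXiv:2611.12964, 2026.
\bibitem[Ziemann and Sandberg(2022)]{ziemann} I.~Ziemann and H.~Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.
\end{thebibliography}

\section{Appendix}

We first prove the auxiliary lemmas and the stability theorem, then the two upper bounds, and finally the two lower bounds.

\medskip
\noindent\textbf{Notation:} The constants $c,C>0$ may change from line to line. In Appendices~\ref{app:aux}--\ref{app:audit} they are computed on fixed balls of some radius $r_0$. They are therefore \emph{independent of $r\le r_0$}, as are $C_1$, $C_2$, $\sigma_0$ and $\tau_0$. Afterwards they may depend on $r$.

\subsection{Auxiliary Lemmas and Proof of Theorem~\ref{thm:stab}}\label{app:aux}

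\noindent\textbf{Projected noise.} Let $\zeta_1,\dots,\zeta_M$ be independent centered matrices with $\E\|\zeta_i\|_F^2\le v$. The covariance of the stacked vector is block diagonal and at most $vI$. Hence, for a fixed tuple $X$ and a fixed orthogonal projection $\Pi$ of rank $d$ on the space of tuples,
\begin{equation}\label{eq:noise}
\E\langle X,\zeta\rangle_M^2\le\frac{v\|X\|_M^2}{M},\qquad \E\|\Pi\zeta\|_M^2\le\frac{dv}{M}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
With $L=A-BK$, the optimal gain and the Riccati solution satisfy
\begin{equation}\label{eq:ric}
RK=B^\top PL,\qquad P=Q+K^\top RK+L^\top PL .
\end{equation}
The first identity gives $(I+BR^{-1}B^\top P)L=A$. So $L_\circ$ is invertible, and $K_\circ=R_\circ^{-1}B_\circ^\top P_\circ L_\circ$ has full row rank. The derivative of the Riccati equation with respect to $P$ is $X\mapsto X-L^\top XL$, which is invertible because $L$ is stable. The implicit function theorem gives analyticity. The second identity shows that $L_\circ$ is a strict contraction for $\|\cdot\|_\circ$, and the last claim follows by continuity.
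\end{proof}

In particular, $K$ has bounded first and second derivatives on $\Bc\times\Wc$. On this set $\|K-K_\circ\|\le Cr$ and $cI\preceq H\preceq CI$. Differentiating \eqref{eq:ric} with $R$ fixed, and writing $E=\dot A-\dot BK$, gives
\begin{equation}\label{eq:deriv}
H\dot K=\dot B^\top PL+B^\top\dot PL+B^\top PE,\qquad \dot P-L^\top\dot PL=\dot Q+E^\top PL+L^\top PE .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:het}]
The bound $\et\lesssim\emax$ is immediate. The choice $\Phi=0$ gives $\eh\le\sd(B)$, which is at most $\et$ and at most $C\epsilon_2$. Also $B_i=(A_i-N_i)K_\circ^\dagger$. The choice $\Phi(N)=-NK_\circ^\dagger$, $B'=\bar AK_\circ^\dagger$ thus gives $\eh\le\|K_\circ^\dagger\|\sd(A)\le C\epsilon_1$.

Next, let $W(\lambda)$ be a fixed smooth curve with $W(0)=W_\circ$. Suppose that the derivative $\dot K$ of $K(\theta_\circ,W(\lambda))$ at $0$ has full row rank, with least singular value $\varsigma$. For small $r$ and $|\lambda|$ we have $\|\partial_\lambda K(\vartheta,W(\lambda))-\dot K\|\le\varsigma/2$ for all $\vartheta\in\Bc$. So every unit vector $v$ satisfies
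\[
\big\|v^\top\big(K(\vartheta,W(\lambda))-K(\vartheta,W(\lambda'))\big)\big\|\ge\varsigma|\lambda-\lambda'|/2 .
\]
A variance is half the mean squared pairwise difference. Therefore
\begin{equation}\label{eq:curve}
\dv\big(W(\lambda_1),\dots,W(\lambda_M)\big)\ge\tfrac12\varsigma\,\sd(\lambda).
\end{equation}
For the curve $(Q_\circ+\lambda I,R_\circ)$, \eqref{eq:deriv} gives $\dot P\succ0$ and $\dot K=H_\circ^{-1}B_\circ^\top\dot PL_\circ$, which has full row rank. Since $|q_i|\le r$, \eqref{eq:curve} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
By Lemma~\ref{lem:reg},
\[
\|x_{i,t+1}\|_\circ\le\rho_0\|x_{i,t}\|_\circ+C\sigma_0(1+\|x_{i,t}\|_\circ)+C\|w_{i,t}\| .
\]
Choose $\sigma_0\le1$ with $\rho:=\rho_0+C\sigma_0<1$. Iterating the inequality and applying Minkowski's inequality gives the moment bounds. It also gives \eqref{eq:mom}, because the noise from time $s$ on is independent of $\F_s$.
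\end{proof}

The bounded moments imply, for all $i$, $t$ and $\tau\ge1$,
\begin{equation}\label{eq:tail}
\Prob(\|x_{i,t}\|^2>\tau)\le C\tau^{-2},\qquad \E\big[\|x_{i,t}\|^2\,\one\{\|x_{i,t}\|^2>\sqrt\tau\}\big]\le C/\tau .
\end{equation}

\subsection{Proof of Lemmas~\ref{lem:listen} and~\ref{lem:burst}}\label{app:est}

During one measurement the gains and the probing amplitude are fixed. The tasks therefore evolve independently given the history at its start. We drop the index $i$ and write $L=A-BK$.

\medskip
\noindent\textbf{Listening.} Let $b=\E[\widetilde L-L\mid\F_\tau]$ and $\zeta=\widetilde L-L-b$. If $\|x_\tau\|^2>\tau$, then $b=-L$ and $\zeta=0$. By \eqref{eq:tail}, this event contributes at most $C\tau^{-2}$ to $\E\|b\|_F^2$.

Now condition on $\F_\tau$ with $\|x_\tau\|^2\le\tau$. The stacked trajectory is $x=\mu+\Gamma w$, where $w$ is standard Gaussian, $\|\mu\|^2\le C\tau$ and $\|\Gamma\|\le C$. For a symmetric matrix $\Lambda$ with $\|\Lambda\|\le1$,
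\[
\operatorname{Var}(x^\top\Lambda x)=2\|\Gamma^\top\Lambda\Gamma\|_F^2+4\|\Gamma^\top\Lambda\mu\|^2\le C\tau .
\]
So the entries of $G$ have variance at most $C/\tau$. The same holds for the centered matrix $F=\frac2\tau\sum_tw_tx_t^\top$, whose summands are orthogonal. A polynomial $p$ of degree at most two in Gaussian variables satisfies $\|p\|_{L^4}\le3\|p\|_{L^2}$ \citep[Chapter~5]{janson}. With $G_0=\E G$, we obtain
\[
\E\|F\|_F^4+\E\|G-G_0\|_F^4\le C\tau^{-2}.
\]
Every state after $x_\tau$ has covariance at least $I$, so $G_0\succeq I/2$. Hence the event $\mathcal G=\{G\succeq I/4\}$ fails with probability at most $C\tau^{-2}$. We have
\[
\widetilde L-L=FG^{-1}\one_{\mathcal G}-L\one_{\mathcal G^c}
=FG_0^{-1}+FG^{-1}(G_0-G)G_0^{-1}\one_{\mathcal G}-(FG_0^{-1}+L)\one_{\mathcal G^c}.
\]
The first expression has fourth moment at most $C\tau^{-2}$, and thus so does $\zeta$. In the second expression, $FG_0^{-1}$ is centered and the other two terms have expected norm at most $C/\tau$ by Cauchy--Schwarz. So $\|b\|_F\le C/\tau$.

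\medskip
\noindent\textbf{Bursts.} The summand at time $t$ equals
\[
B\xi_t\xi_t^\top+\frac{(Lx_t+w_t)\xi_t^\top}{\sigma(1+\|x_t\|)} .
\]
Given $\F_t$, it has mean $B$ and second moment at most $C/\sigma^2$. The centered summands are orthogonal, so their average has second moment at most $C/(\ell\sigma^2)=C/e$. \qed

\subsection{Proof of Theorem~\ref{thm:audit}}\label{app:audit}

\noindent\textbf{Objective:} Let $\tau_k=2^k\tau_0$. Let $D_k=\E\|\widehat\theta-\theta\|_M^2$ for the estimates used in epoch $k$, and let
\[
E_k=\frac1M\sum_{i=1}^M\sum_{\tau_k\le t<2\tau_k}\E\big[\sigma_t^2(1+\|x_{i,t}\|)^2\big]
\]
be the cost of probing. We bound the regret by these quantities and derive a recursion for them. Within epoch $k$ we write $\tau=\tau_k$ and $h=\tau^{-1/2}$.

The gain error is $\F_\tau$-measurable and has norm at most $C\|\widehat\theta_i-\theta_i\|_F\le C$. By \eqref{eq:mom} and \eqref{eq:tail},
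\[
\sum_{\tau\le t<2\tau}\E\|(K_i-K_i^\star)x_{i,t}\|^2\le C\,\E\big[\|\widehat\theta_i-\theta_i\|_F^2(\tau+\|x_{i,\tau}\|^2)\big]\le C\tau\,\E\|\widehat\theta_i-\theta_i\|_F^2+C/\tau .
\]
The terms of \eqref{eq:reg} are nonnegative, so we may complete the last epoch. For both algorithms this gives
\begin{equation}\label{eq:regD}
\Reg_T\le C+C\sum_{k:\,\tau_k<T}(\tau_kD_k+E_k).
\end{equation}

\noindent\textbf{Controlling $\widehat N-N$:} By Lemma~\ref{lem:listen}, $\widetilde N=N+\beta+\zeta$, where $\beta_i=b_i+(\widehat B_i-B_i)(K_i-K_\circ)$. Thus
\[
\E\|\beta\|_M^2\le C(\tau^{-2}+r^2D_k).
\]
We bound the error of $\widehat N$ in two ways. First, $\|\widehat N-\widetilde N\|_M^2\le8C_1/\tau$ by construction. So $\E\|\widehat N-N\|_M^2\le C(1/\tau+\E\|\beta\|_M^2)$.

Second, let $Z=\sd(\widetilde N)^2$ and $Y=\|\zeta\|_M^2$. Comparing $\widehat N$ with the mean of $\widetilde N$ gives
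\[
\|\widehat N-N\|_M^2\le2\|\bar N+\bar\beta+\bar\zeta-N\|_M^2+2Z\,\one\{Z>8C_1/\tau\}.
\]
Since $\sd(N)\le C\et$, the first term has expectation at most $C(\et^2+\E\|\beta\|_M^2+1/(M\tau))$. Moreover $Z\le2\,\sd(N+\beta)^2+2Y$. If $Z>8C_1/\tau$ and $Y\le2C_1/\tau$, then $2Y\le Z/2$. Therefore
\[
Z\,\one\{Z>8C_1/\tau\}\le4\,\sd(N+\beta)^2+2Y\,\one\{Y>2C_1/\tau\}.
\]
Given $\F_\tau$, the variable $Y$ has mean $m\le C_1/\tau$ and variance at most $C_1^2/(M\tau^2)$. On $\{Y>2C_1/\tau\}$ we have $Y\le2(Y-m)\le2\tau(Y-m)^2/C_1$. So the last term has expectation at most $4C_1/(M\tau)$. The better of the two bounds is
\begin{equation}\label{eq:N}
\E\|\widehat N-N\|_M^2\le C\Big(\min\{\et^2,\tau^{-1}\}+\frac1{M\tau}+\tau^{-2}+r^2D_k\Big).
\end{equation}

\noindent\textbf{Controlling the regression:} Let $S=\|B-\check B\|_M^2$. We have $\check B=\Pi\widetilde B$, where $\Pi$ projects onto the tuples $(B'+\Phi(\widehat N_i))_i$ with $B'$ and $\Phi$ unrestricted. This projection has rank at most $n_xn_u(n_x^2+1)$ and is determined before the burst. The minimizer in the definition of $\eh$ shows that $\|(I-\Pi)B\|_M\le\eh+\kappa\|\widehat N-N\|_M$. By Lemma~\ref{lem:burst} and \eqref{eq:noise},
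\begin{equation}\label{eq:S}
\E S\le2\eh^2+2\kappa^2\,\E\|\widehat N-N\|_M^2+\frac{C}{Me_0}.
\end{equation}

\noindent\textbf{Controlling the audit:} Condition on the history at the time $t_0$ at which stage $0$ begins. Then $X=B-\check B$ and $S$ are fixed. Suppose that stage $j<J$ is reached, and let $\zeta',\zeta''$ be the errors of its two bursts. Then
\[
\widehat S_j-S=\langle X,\zeta'\rangle_M+\langle X+\zeta',\zeta''\rangle_M .
\]
Apply \eqref{eq:noise} to each term, conditionally on the start of the corresponding burst. Since $Me_j^2\ge4^j/h^2$ and $e_j\le1/h$,
\[
\E\big[(\widehat S_j-S)^2\mid\text{start of stage }j\big]\le C\,\frac{Se_j+1}{Me_j^2}\le C4^{-j}h(S+h).
\]
Chebyshev's inequality now gives two statements.
\begin{itemize}
\item[(a)] If $S\ge2h$, acceptance requires $|\widehat S_j-S|\ge S/2$. Summing over $j$, some stage accepts with probability at most $Ch/S$.
\item[(b)] If $S\le h/2$, continuing past stage $j$ requires $|\widehat S_j-S|\ge h/2$. So each stage $j\le J$ is reached with probability at most $C4^{-j}$.
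\end{itemize}
On acceptance $\|B^+-B\|_M^2=S$, and by (a) this case contributes at most $C\min\{S,h\}$ in expectation. If stage $J$ is reached, its burst has mean squared error at most $C_2/e_J\le C_2h$. For $S>h/2$ this is at most $C\min\{S,h\}$. For $S\le h/2$, (b) bounds its contribution by $C2^{-J}h\le Ce_0/\tau$. Removing the conditioning and using concavity,
\begin{equation}\label{eq:Bplus}
\E\|B^+-B\|_M^2\le C\big(\min\{\E S,h\}+e_0/\tau\big).
\end{equation}

\noindent\textbf{Controlling the cost of probing:} The burst used for the regression contributes at most $Ce_0$ to $E_k$. Each stage, if it is run, occupies deterministic times and has deterministic amplitude. On $\{S\le h/2\}$, we use (b), H\"older's inequality and the bounded eighth moments of the states. The stages then contribute at most
\[
C\sum_{j\le J}e_j(4^{-j})^{3/4}=Ce_0\sum_{j\le J}2^{-j/2}\le Ce_0 .
\]
The event $\{S>h/2\}$ belongs to $\F_{t_0}$. The scheduled amplitudes satisfy $\sigma_t\le1$ and $\sum_t\sigma_t^2\le C\sqrt\tau$. By \eqref{eq:mom}, the conditional expected cost of all stages for task $i$ is at most $C(\sqrt\tau+\|x_{i,t_0}\|^2)$. By \eqref{eq:tail}, this event contributes at most $C\sqrt\tau\,\Prob(S>h/2)+C/\tau$. Markov's inequality and $e_0\ge1/\tau$ yield
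\begin{equation}\label{eq:E}
E_k\le C\big(\tau\min\{\E S,h\}+e_0\big).
\end{equation}

\noindent\textbf{Solving the recursion:} Define
\[
f(\tau)=\min\{\et^2\tau,1\}+\min\{\eh^2\tau,\sqrt\tau\}+\sqrt{\tau/M}+1/\tau .
\]
Projection onto $\Bc$ is nonexpansive, so $D_{k+1}\le C\E\|\widehat N-N\|_M^2+C\E\|B^+-B\|_M^2$. Combining \eqref{eq:N}--\eqref{eq:E} with $\tau/(Me_0)\le\sqrt{\tau/M}$ gives
\[
\tfrac12\tau_{k+1}D_{k+1}+E_k\le Cf(\tau_k)+Cr^2\tau_kD_k .
\]
The constant does not depend on $r$, so we may assume $Cr^2\le1/4$. Summing over $k<n$ and absorbing the last term on the left,
\begin{equation}\label{eq:sum}
\sum_{k\le n}\tau_kD_k+\sum_{k<n}E_k\le C+C\sum_{k<n}f(\tau_k)\qquad\text{for every }n .
\end{equation}
Because the $\tau_k$ double,
\[
\sum_{\tau_k<T}f(\tau_k)\le C\big(1+\log(1+\et^2T)+\min\{\eh^2T,\sqrt T\}+\sqrt{T/M}\big).
\]
Together with \eqref{eq:regD}, this proves the theorem. \qed

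\subsection{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}

Let $a=1/(M\gamma^2)$, so that $t_1=(1+a)/\gamma^2$ and $\sqrt{t_1/M}\le1+a$. We bound the sum in \eqref{eq:regD}.

\medskip
\noindent\textbf{Up to the first greedy epoch.} We have $f(\tau)\le2\et^2\tau+\sqrt{\tau/M}+1/\tau$. Replacing the estimates by their mean increases $\|\widehat\theta-\theta\|_M$ by at most $\et$. By \eqref{eq:sum}, the epochs that begin before $T$, up to and including the first greedy one, contribute at most $C(1+a+\et^2T)$.

\medskip
\noindent\textbf{Later epochs.} In a greedy epoch $k$, consider the linear map $\mathcal L[A\ B]=(A-BK_i)_i$. All the gains come from one $\vartheta\in\Bc$. Since $\dv(W)\ge\gamma$ and $\gamma\le1$,
\[
\|\mathcal L[A\ B]\|_M^2\ge\|A-B\bar K\|_F^2+\gamma^2\|B\|_F^2\ge c\gamma^2\|[A\ B]\|_F^2 .
\]
By Lemma~\ref{lem:listen}, $\widetilde L=\mathcal L\bar\theta+\eta+b+\zeta$ with $\|\eta\|_M\le C\et$. The least-squares solution $\vartheta^+$ satisfies $\mathcal L(\vartheta^+-\bar\theta)=\Pi(\eta+b+\zeta)$, where $\Pi$ projects onto the range of $\mathcal L$. This projection is $\F_{\tau_k}$-measurable and has rank $n_x(n_x+n_u)$. Since $\bar\theta\in\Bc$, \eqref{eq:noise} gives
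\[
\tau_{k+1}D_{k+1}\le\frac{C}{\gamma^2}\Big(\et^2\tau_k+\frac1{\tau_k}+\frac1M\Big).
\]
Sum over $t_1\le\tau_k<T$. There are at most $C\log(2+T/t_1)$ terms, and we have $T/t_1\le M\gamma^4T$ and $\gamma^2t_1\ge1$. The sum is thus at most $C\big(\et^2T/\gamma^2+1+a\log(2+M\gamma^4T)\big)$. Greedy epochs have $E_k=0$, so the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:lower}

\noindent\textbf{Objective:} It remains to prove the lower bound. We use perturbations that leave the optimal closed loop unchanged, following \citet{simchowitz}. We combine them with the integration by parts behind the van Trees inequality \citep{gill}, which \citet{ziemann} applied to LQR regret. The next lemma gives a form that is uniform in the scales we need.

\begin{lemma}\label{lem:vt} (Bayesian regret) Fix $W\in\Wc^M$, constants $c_0,C_0>0$, and numbers $0<\delta\le g\le C_0$. Let $\theta_i(s)=\theta_\bullet+s\Delta_i$, where $\Delta_i=[\Delta_i^A\ \Delta_i^B]$ and $\|\Delta_i\|_F\le C_0$. Let $K_i(s)=K(\theta_i(s),W_i)$. Suppose that, for all $i$ and $|s|\le\delta$,
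\[
\theta_i(s)\in\Bc,\qquad\|K_i'(s)\|\ge c_0,\qquad\|\Delta_i^A-\Delta_i^BK_i(s)\|\le g .
\]
Let task $i$ have dynamics $\theta_i(s_i)$, where $s_i$ has density $p(s)=\delta^{-1}\cos^2(\pi s/(2\delta))$ on $[-\delta,\delta]$. Suppose that the $s_i$ are independent and set $\nu=1$, or that they are all equal and set $\nu=M$. Then every policy satisfies
\[
\E_s\Reg_T\ge c\max\Big\{\delta^2,\ \frac{\log(1+\nu g^2\delta^2T)}{\nu g^2}\Big\},
\]
where $c$ depends only on $c_0$, $C_0$ and the nominal task.
\end{lemma}

\begin{proof}
Expectations include the prior. Let $d_{i,t}=u_{i,t}+K_i(s_i)x_{i,t}$, $V_i=\sum_{t<T}\E\|d_{i,t}\|^2$ and $V=\frac1M\sum_iV_i$. By \eqref{eq:reg} it suffices to bound $V$ from below, and we may assume $V<\infty$. The state follows the optimal closed loop, driven by $B_id_{i,t}+w_{i,t}$. Lemma~\ref{lem:reg} and Cauchy--Schwarz give $\E\|x_{i,t}\|^2\le C(1+\sum_{q<t}\rho^{t-1-q}\E\|d_{i,q}\|^2)$. Hence, for $t<T$,
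\begin{equation}\label{eq:xlow}
\E\|x_{i,t}\|^2\le C(1+V_i),\qquad\sum_{q<t}\E\|x_{i,q}\|^2\le C(t+V_i).
\end{equation}

Fix $i$ and $t<T$. Write $s=s_i$, and let $\mathcal I$ be the set of the $\nu$ tasks driven by this parameter. The data are the seed and all states up to time $t$. The inputs up to time $t$ are functions of the data alone. The derivative in $s$ of the logarithm of the joint density of parameters and data is
\[
\Sigma=\frac{p'(s)}{p(s)}+\sum_{j\in\mathcal I}\sum_{q<t}\big\langle w_{j,q},\ (\Delta_j^A-\Delta_j^BK_j(s))x_{j,q}+\Delta_j^Bd_{j,q}\big\rangle .
\]
These terms are orthogonal, and the first has second moment $\pi^2/\delta^2$. By \eqref{eq:xlow},
\begin{equation}\label{eq:info}
\E\Sigma^2\le C\Big(\delta^{-2}+\nu g^2t+\sum_{j\in\mathcal I}V_j\Big).
\end{equation}

Let $\psi(y)=y/\sqrt{1+\|y\|^2}$, which is $1$-Lipschitz and bounded by $1$. For fixed data, with $x=x_{i,t}$, define
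\[
F(s)=\big\langle u_{i,t}+K_i(s)x,\ \psi(K_i'(s)x)\big\rangle .
\]
Then $|F|\le\|d_{i,t}\|$ and $\big|F'-\langle K_i'x,\psi(K_i'x)\rangle\big|\le C\|d_{i,t}\|\|x\|$. In particular $F'$ and $F\Sigma$ are integrable. The prior density vanishes at $\pm\delta$, so integration by parts in $s$ gives $\E F'=-\E[F\Sigma]$.

Given the parameters and the earlier history, $x$ is Gaussian with covariance $I$. Projecting $x$ on the top right singular vector of $K_i'$ shows that $\|K_i'x\|\ge c_0$ with probability at least $0.3$. Thus
\[
c\le\E\langle K_i'x,\psi(K_i'x)\rangle\le(\E\|d_{i,t}\|^2)^{1/2}\big((\E\Sigma^2)^{1/2}+C(\E\|x\|^2)^{1/2}\big).
\]
At $t=0$ we have $\E\Sigma^2=\pi^2/\delta^2$ and $\E\|x\|^2=n_x$, which gives $V\ge c\delta^2$. For general $t$, \eqref{eq:xlow} and \eqref{eq:info} give
\[
\E\|d_{i,t}\|^2\ge c\Big/\Big(\delta^{-2}+\nu g^2t+\sum_{j\in\mathcal I}V_j\Big).
\]
Average over $i$, using Jensen's inequality when $\nu=1$, and sum over $t$:
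\[
V\ge\sum_{t<T}\frac{c}{\delta^{-2}+\nu V+\nu g^2t}\ge\frac{c}{\nu g^2}\log\Big(1+\frac{\nu g^2\delta^2T}{1+\nu\delta^2V}\Big).
\]
Set $y=\nu g^2V$ and $z=\nu g^2\delta^2T$. Since $\delta\le g$, we have $y\ge c\log(1+z/(1+y))$. Therefore
\[
\log(1+z)\le\log\Big(1+\frac z{1+y}\Big)+\log(1+y)\le Cy,
\]
which is the second claimed bound.
\end{proof}

\noindent\textbf{Choosing the weights:} For small $\lambda$, define $W(\lambda)=(Q(\lambda),R(\lambda))$ by
\[
Q(\lambda)=Q_\circ+\lambda K_\circ^\top H_\circ K_\circ,\qquad R(\lambda)=\frac{H_\circ}{1+\lambda}-B_\circ^\top P_\circ B_\circ .
\]
Substitution shows that $P_\circ$ solves the Riccati equation of $(\theta_\circ,W(\lambda))$, so that $K(\theta_\circ,W(\lambda))=(1+\lambda)K_\circ$. Set $\lambda_i=5\gamma/\sigma_{\min}(K_\circ)$ for $i\le\lfloor M/2\rfloor$ and $\lambda_i=0$ otherwise, and let $W_i=W(\lambda_i)$. These weights lie in $\Wc$ if $\gamma_0$ is small. As $\sd(\lambda)\ge\sqrt2\lambda_1/3$, \eqref{eq:curve} gives $\dv(W)\ge\gamma$. For $\gamma=0$ they all equal $W_\circ$.

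\medskip
\noindent\textbf{Choosing the directions:} We need three directions along which the optimal gain moves.
\begin{itemize}
\item \emph{A direction hidden from the closed loop.} Fix $U\in\mathbb R^{n_x\times n_u}$ with $\|U\|_F=1$, and let $\Delta^\circ=[UK_\circ\ \ U]$. At the nominal task, \eqref{eq:deriv} gives $E=0$, $\dot P=0$ and $\dot K=H_\circ^{-1}U^\top P_\circ L_\circ\ne0$. Also let
\[
\Delta_i^h=[\,UK(\theta_\circ,W_i)\ \ U\,],
\]
which is within $O(r)$ of $\Delta^\circ$. For small $r$, the derivatives of $K$ along $\Delta^\circ$ and $\Delta_i^h$ are within $\|\dot K\|/2$ of $\dot K$ on all of $\Bc\times\Wc$.
\item \emph{A direction in $A$ only.} For $[L_\circ\ \ 0]$ at the nominal task, \eqref{eq:deriv} gives $\dot P\succeq0$ and $H_\circ\dot K=B_\circ^\top(\dot P+P_\circ)L_\circ\ne0$. This derivative also stays away from zero on $\Bc\times\Wc$.
\item \emph{A direction in $B$ only.} Consider the analytic map $\mu\mapsto K_\mu=K([A_\circ\ \mu B_\circ],W_\circ)$ on $(0,\infty)$. For $\mu\ge1$, the Riccati solution satisfies $Q_\circ\preceq P_\mu\preceq P_\circ$, because scaling $B$ by $\mu$ is equivalent to dividing $R$ by $\mu^2$. By \eqref{eq:ric}, the closed loop $A_\circ-\mu B_\circ K_\mu$ is then bounded. So $K_\mu\to0$ as $\mu\to\infty$, and the map is not constant. We may thus fix $\mu$ with $\partial_\mu K_\mu\ne0$ and $[A_\circ\ \mu B_\circ]$ in the interior of $\Bc$. The derivative along $[0\ \ B_\circ]$ stays away from zero near this point, for all our weights, once $\gamma_0$ is small enough.
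\end{itemize}

\noindent\textbf{Applying Lemma~\ref{lem:vt}:} Let $\widetilde\gamma=\max\{\gamma,(MT)^{-1/4}\}$. We use the following five priors, with $c$ small and $C$ large. The base point is $\theta_\bullet=\theta_\circ$, except that it is $[A_\circ\ \mu B_\circ]$ for the direction $[0\ B_\circ]$. Where two directions are listed, use the first if $\epsilon_1\ge\epsilon_2$ and the second otherwise. Rows with $\delta=0$ are omitted, and so is row 5 if $\gamma=0$.

\begin{center}\small
\begin{tabular}{cclll}
\toprule
Row & $\nu$ & $\Delta_i$ & $\delta$ & $g$\\
\midrule
1 & $M$ & $\Delta^\circ$ & $c$ & $C$\\
2 & $1$ & $[L_\circ\ 0]$ or $[0\ B_\circ]$ & $c\,\emax$ & $C$\\
3 & $1$ & $\Delta_i^h$ & $c\min\{\emin,T^{-1/4}\}$ & $C\delta$\\
4 & $M$ & $\Delta^\circ$ & $c\,\widetilde\gamma$ & $C\widetilde\gamma$\\
5 & $M$ & $\Delta_i^h$ or $\Delta_i^h/(1+\lambda_i)$ & $c\min\{\emax/\gamma,(MT)^{-1/4}\}$ & $C\delta$\\
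\bottomrule
\end{tabular}
\end{center}

Each prior is supported on dynamics that satisfy \eqref{eq:het}. In rows 1 and 4 the dynamics are identical. In row 2 only the matrix with the larger allowance varies. In row 3 both vary by $O(\delta)$. In row 5 we have $\Delta_i^h=[(1+\lambda_i)UK_\circ\ \ U]$ and a common $s$. So the first choice has equal $B_i$, the second has equal $A_i$, and the other matrix varies by $O(\gamma\delta)$.

The values of $g$ are also valid. In rows 1 and 2 this is clear. Along $\Delta_i^h$ and its multiple, $\Delta_i^A-\Delta_i^BK_i(s)$ is a bounded multiple of $U(K_i(0)-K_i(s))$, which is $O(\delta)$. In row 4 it equals $U(K_\circ-K_i(s))$, which is $O(\gamma+\delta)$.

In rows 3 and 5 we have $\nu g^2\delta^2T\le C$, so the lemma gives a bound of order $\delta^2T$. The worst-case regret is at least the Bayesian regret. The five rows therefore bound $\mathfrak R$ from below by constant multiples of
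\[
1,\qquad\log(1+\emax^2T),\qquad\min\{\emin^2T,\sqrt T\},\qquad\frac{\log(1+M\widetilde\gamma^4T)}{M\widetilde\gamma^2},\qquad\min\Big\{\frac{\emax^2T}{\gamma^2},\sqrt{\frac TM}\Big\}.
\]
The fourth quantity equals $\sqrt{T/M}\log2$ if $M\gamma^4T\le1$. Otherwise it has order $\log(2+M\gamma^4T)/(M\gamma^2)$. Since $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ for nonnegative numbers, the sum of these lower bounds is at least $c\Psi$. \qed

\subsection{Proof of Theorem~\ref{thm:trade}}\label{app:trade}

Let $\delta^2=c_1\omega/\sqrt{MT}\le c_1$, where $c_1$ is a small constant. Define $\Delta_i^h$ as above, now for the given weights, and let $\theta_i^1=\theta_\circ+\delta\Delta_i^h\in\Bc$. These systems share the input matrix $B_\circ+\delta U$. Let $K_i^0$ and $K_i^1$ be the optimal gains of task $i$ for $\theta_\circ$ and $\theta_i^1$. The derivative along $\Delta_i^h$ stays within $\|\dot K\|/2$ of a fixed $\dot K\ne0$, so $\|K_i^1-K_i^0\|\ge c\delta$.

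Let $\Prob_0$ and $\Prob_1$ be the laws of the seed and the trajectories in the two cases. For $a\in\{0,1\}$ define
\[
Y_a=\frac1M\sum_i\sum_{t<T}\|u_{i,t}+K_i^ax_{i,t}\|^2,\qquad Z=\frac1M\sum_i\sum_{t<T}\|(K_i^1-K_i^0)x_{i,t}\|^2\le2Y_0+2Y_1 .
\]
By hypothesis and \eqref{eq:reg}, $\E_0Y_0\le C\omega^{-1}\sqrt{T/M}$. The two conditional means of $x_{i,t+1}$ differ by $\delta U(u_{i,t}+K_i^0x_{i,t})$. The chain rule for relative entropy gives
\[
\mathrm{KL}(\Prob_0\|\Prob_1)\le\tfrac12\delta^2M\,\E_0Y_0\le Cc_1 .
\]
For small $c_1$, Pinsker's inequality bounds the total variation distance by $0.1$.

Each state is conditionally Gaussian with covariance $I$. So each summand of $Z$ is below $(c\delta/20)^2$ with probability at most $0.04$. By Markov's inequality, at least half of the summands reach this level with probability at least $0.9$. Thus $\Prob_0(Z\ge c_2\delta^2T)\ge0.9$ for a constant $c_2$. Since $\delta^2T=c_1\omega\sqrt{T/M}$, Markov's inequality also gives $\Prob_0(Y_0\le c_2\delta^2T/4)\ge0.9$ once $\omega_0$ is large enough.

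On the intersection of these two events, $Y_1\ge c_2\delta^2T/4$. This inequality therefore holds with probability at least $0.8$ under $\Prob_0$, and at least $0.7$ under $\Prob_1$. By \eqref{eq:reg}, the regret on $\theta^1$ is at least $c\,\E_1Y_1\ge c\,\omega\sqrt{T/M}$. \qed

\end{document}
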